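# Frogs Are Optimal – Worst-Case Traffic for Top-k PageRank on Large, Randomly Cut Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

FrogWild saves network traffic by using a few random walks to find the high-PageRank vertices of a graph. We determine how much traffic any algorithm can save. Let the edges of an $n$-vertex directed graph be placed at random on $M\ge2$ machines, let the teleportation probability be $p\le 1/2$, and suppose the top $k$ vertices carry mass at least $\mu$. Put $N=k\ln(1/\mu)/(\mu\epsilon^2)$. For $\epsilon,\mu$ below an absolute constant and $n\ge N(M/(\mu p))^6$, capturing a $1-\epsilon$ fraction of the top-$k$ mass costs
$$\Theta\!\left(\frac Np\ln\frac nN\right)$$
bits in the worst case. Independent random walks attain this cost. The lower bound allows any number of rounds, unlimited local computation, and free knowledge of all degrees and mirror locations. In the same model, sufficiently large undirected graphs need no communication at all.

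## 1. Introduction

Graph engines such as PowerGraph [2] spread the edges of a graph over a cluster and replicate each vertex wherever it has an edge. Keeping these mirrors synchronized is a major expense. Mitliagkas, Borokhovich, Dimakis and Caramanis [1] observed that much of it is unnecessary if one only wants the heaviest PageRank vertices. Their algorithm, FrogWild, releases a sublinear number of random walkers (*frogs*), synchronizes a random subset of the mirrors, and reports the vertices where most frogs die. Under full synchronization, their analysis asks for $O(k/(\mu\epsilon)^2)$ frogs to capture a $1-\epsilon$ fraction of a top-$k$ mass $\mu$.

How much further can the traffic be reduced? Counting samples or queries does not answer this. Each machine sees a $1/M$ fraction of the edges for free. It could follow paths locally, send sketches, search backwards from promising vertices, or spend its budget adaptively on close contests. We show that, on large directed graphs cut at random, none of this beats well-routed frogs by more than a constant factor in the worst case.

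**Contributions:** Our main result is a communication lower bound for the captured-mass objective of [1], with a matching algorithm. It holds for small $\epsilon,\mu$, for $p\le1/2$, and for $n\ge N(M/(\mu p))^6$. The optimal cost is the product of three factors: $N$ frogs, $1/p$ hops per frog, and $\ln(n/N)$ bits per hop. In this range, the frog count above can be divided by $\Theta(1/(\mu\ln(1/\mu)))$. After that, no estimator, synchronization rule or change to the engine can improve the order of the worst-case traffic.

The proof must handle two obstacles. First, the cut is random and the engine's metadata is public, so we cannot choose who holds which edge, and degrees must not betray the important paths. Second, the information sought lies in events of probability about $\mu$, so additive error estimates are too coarse. We hide each important path among random matchings, and show that cheap protocols leave the probability of a rare destination bounded below in a *multiplicative* sense.

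Our second result shows that edge directions are essential. If every edge carries sufficiently little PageRank flow, as in any sufficiently large undirected graph, one machine with unlimited local computation can answer alone.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. For a vector $\zeta$ and a set $T$, $\zeta(T)=\sum_{v\in T}\zeta(v)$. Entropy $H$, mutual information $I$ and relative entropy $D$ use natural logarithms. An edge goes from its *tail* to its *head*. All constants in $O,\Omega,\Theta$ are absolute.

## 2. Problem and Main Results

### 2.1 Problem Formulation

Let $G$ be a directed graph on $[n]$ with out-degrees $d(u)\ge1$. Self-loops are allowed.

**Definition 1 (PageRank).** A *frog* starts at a uniform vertex. At each step it dies with probability $p$, and otherwise follows a uniform out-edge. The PageRank vector $\pi$ is the law of the vertex where it dies.

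For a distribution $\zeta$, let $\mu_k(\zeta)=\max_{|T|=k}\zeta(T)$. As in [1], we judge an output set $T$ by its captured mass $\pi(T)$.

**Definition 2 (Graph Engine).** In a *random vertex-cut*, each directed edge is placed independently on a uniform one of $M$ machines. Each machine knows its own edges and the *ingress tables*. These give the in-degree and out-degree of every vertex on every machine. The machines have shared randomness and unlimited computation.

In each superstep, any machine may send messages to any other. Machine 1 ends the run by outputting $k$ vertices. The *traffic* is the total length of the messages, including address and length headers, plus one bit per superstep.

As in the measurements of [1], loading the graph is free.

**Definition 3 (Accuracy and Cost).** An algorithm is *$(k,\mu,\epsilon)$-accurate* if, for every $n$-vertex graph with $\mu_k(\pi)\ge\mu$, its output $T$ satisfies
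$$\pi(T)\ge(1-\epsilon)\mu_k(\pi)$$
with probability at least $2/3$ over the cut and the coins. Its *cost* is its largest expected traffic on such a graph.

### 2.2 Algorithm

The upper bound uses a variant of FrogWild in which a mirror is contacted only when a frog chooses it. Routing anonymous tokens in this way is a known idea [4, 5]. Each vertex has a publicly known master machine.

> **Routed frogs**
>
> Start $F=\lceil36k\ln(20/\mu)/(\mu\epsilon^2)\rceil$ frogs at independent uniform vertices, using shared randomness. Repeat the following two supersteps, with independent choices for each frog.
>
> **apply:** With probability $p$, the master of the frog's vertex $u$ kills it and reports $u$ to machine 1. Otherwise it sends the frog to a machine chosen in proportion to that machine's number of out-edges of $u$.
>
> **scatter:** That machine picks a uniform local out-edge of $u$ and sends the frog to the master of its head.
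>
> Frogs travelling between the same two machines are encoded as one multiset. After $F$ reports, machine 1 outputs the $k$ most reported vertices.

### 2.3 Main Result

**Theorem 1 (Main Theorem).** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge1$, $M\ge2$, $0<p\le1/2$ and $0<\epsilon,\mu\le c_0$. Suppose*
$$N=\frac{k\ln(1/\mu)}{\mu\epsilon^2},\qquad n\ge N\left(\frac M{\mu p}\right)^6.$$
*Under a random vertex-cut, the least cost of a $(k,\mu,\epsilon)$-accurate algorithm is*
$$\Theta\!\left(\frac Np\ln\frac nN\right).$$
*Routed frogs achieve the upper bound under every cut. The lower bound already holds for graphs in which every out-degree is one.*

The proof is in Appendix B.1.

**Remark 4 (Scaling).** Take $\mu=c_0$. An algorithm that loses at most $\eta\le c_0^2$ of the mass *additively*, on every graph, needs
$$\Omega\!\left(\frac{k}{p\eta^2}\ln\frac{n\eta^2}{k}\right)$$
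bits once $n\ge Ck\eta^{-2}(M/p)^6$, for an absolute constant $C$. Thus the $k/\eta^2$ scaling in the main theorem of [1] belongs to the problem, and is not a weakness of sampling.

**Remark 5 (Scope).** The constants are very large and the theorem is asymptotic. The lower bound applies to random cuts, and therefore to worst-case cuts. It does not cover other particular ingress rules, such as those that examine the graph before placing its edges.

The hard graphs funnel much of their mass through a few edges. Some funnelling is unavoidable.

**Theorem 2 (Light Edges).** *Let $0<p,\epsilon,\mu<1$ and $t=\lceil p^{-1}\ln(2/(\epsilon\mu))\rceil$. Suppose $\mu_k(\pi)\ge\mu$ and*
$$\phi:=\max_u\frac{\pi(u)}{d(u)}\le\frac{p^2\epsilon^2\mu^2}{80kM^t}.$$
*In the model of Definition 2, machine 1 can capture mass $(1-\epsilon)\mu_k(\pi)$ with probability at least $0.9$ and no traffic. If every in-degree equals the corresponding out-degree, then $\phi\le1/n$.*

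The last case includes undirected graphs, stored as pairs of opposite edges. The estimator enumerates walks, and we make no claim that it is fast. The proof is in Appendix B.2.

### 2.4 Prior Work

Monte Carlo estimation of PageRank is analyzed in [3] and distributed in [4]. Borgs et al. [6] give nearly tight query bounds for finding vertices of large PageRank. Query bounds do not constrain machines that read their own edges for free. Pandurangan, Robinson and Scquizzato [5] obtain nearly tight round bounds under a random vertex partition. They approximate the whole vector, whereas our output has only $k$ entries. We know of no earlier tight communication bound for top-$k$ PageRank.

Kallaugher, Kapralov and Price [7] separate directed from undirected PageRank in single-pass random-order streams. We borrow their use of a star to funnel walks into a hidden path. Theorem 2 is a vertex-cut counterpart of their undirected algorithm and uses the same bound on edge flows. Their lower bound is for one-way communication, and its instances are easy with interaction. Communication under random partitions was studied by Chakrabarti, Cormode and McGregor [8].

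Following one hidden path is pointer chasing. Our edge-by-edge analysis is in the tradition of Nisan and Wigderson [9]. For unlimited interaction, Fischer et al. [10] prove that one $\ell$-step chase on $w$ vertices costs $\Omega(\ell\log(w/\ell))$ bits, under a fixed partition.

For many instances, the closest result is the gap-majority lemma of Sawettamalya and Yu [11]. Roughly, it says that detecting the bias of many copies of a Boolean function costs as much information as solving them all. We need $k$ rare destinations among about $k/\mu$ candidates, including the factor $\ln(1/\mu)/\mu$, and a random cut with public degrees.

We bound what a transcript reveals by how much it lowers the mutual information between the players' inputs. This device and its tensorization come from Hadar, Liu, Polyanskiy and Shayevitz [12] and Liu, Cuff and Verdú [13]. The new ingredients are the multiplicative estimate of Lemma 11 and its use in Lemma 12.

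## 3. The Hard Instances

### 3.1 The Parameters

Assume the hypotheses of Theorem 1. Fix $\delta=10^{-7}$, $\xi=\delta^2$ and $\sigma=4^{-4002}$, and put
$$\ell=\left\lceil\frac{2000}p\right\rceil,\quad g=\left\lfloor\frac\sigma{2\mu}\right\rfloor,\quad\rho=\frac1g,\quad\beta=\frac{100\epsilon}\sigma,\quad m=k\left\lceil\frac{96^2g\ln(20g)}{\beta^2}\right\rceil.$$
Since $(1-p)^{1/p}\ge1/4$, we have $(1-p)^{2\ell+2}\ge\sigma$. Let $w$ be the largest multiple of $g$ with $kg+2m(2\ell+1)w\le n$. Finally, put
$$\Lambda=\frac nN,\quad b=\frac w{6M},\quad\lambda=\frac{\ln\Lambda}{12},\quad K=\frac{\xi\lambda\ell}{160},\quad\theta=\frac{\xi\rho}{24\ell}.$$

For small enough $c_0$ we have $m=\Theta(N)$, $w=\Theta(\Lambda p)$, and
$$\rho\le\xi/4,\quad\beta^2\le\sigma/4,\quad w\ge2g,\quad\lambda\ge1,\quad K\ge16/\delta,\tag{1}$$
$$b\ge\frac{2e^\lambda K}{\theta^3},\qquad b\ge\frac{200\ell M}{\delta^5\rho}.\tag{2}$$
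For (2), the ratios of the right sides to $b$ are
$$O\!\left(\frac{e^\lambda\lambda M}{p^5\mu^3\Lambda}\right)=O(\Lambda^{-1/12}\ln\Lambda)\quad\text{and}\quad O\!\left(\frac{M^2}{p^2\mu\Lambda}\right)=O(\Lambda^{-2/3}).$$
Both are small because $\Lambda\ge c_0^{-6}$.

### 3.2 The Graphs

There are $k$ groups of $g$ *sinks*, each sink having a self-loop. Each group has $m/k$ *gadgets* attached to it. A gadget consists of:

- layers $L_0,\dots,L_{2\ell}$ of $w$ vertices each, with a perfect matching directed from each layer to the next;
- fixed edges from $L_{2\ell}$ to the group's sinks, one per vertex and $w/g$ per sink;
- a fixed *root* in $L_0$, and $(2\ell+1)w$ *leaves* that point to it.

Any remaining vertices have only a self-loop. The only unknowns are the matchings. Let $z_i$ be the sink reached from the root of gadget $i$, and let $\hat\zeta$ be the empirical distribution of $z_1,\dots,z_m$.

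**Definition 6 (Null and Planted Laws).** Under $P_0$ all matchings are independent and uniform. A *planted set* $S$ contains one sink from each group. Under $P_S$ the gadgets are independent, and gadget $i$ has density
$$\frac{1+\beta\mathbf 1[z_i\in S]}{1+\beta\rho}\le2$$
with respect to its null law. Under both laws, the cut is independent of the graph.

### 3.3 Their PageRank

**Lemma 7.** *There are $a,a'\ge\sigma/4$ with $a+a'\le1$ such that, in every graph above, every sink $v$ has*
$$\pi(v)=\frac a{kg}+a'\hat\zeta(v).$$
*Moreover $\mu_k(\pi)\ge\mu$, and no other vertex has more PageRank than any sink.*

*Proof.* A vertex at distance $j$ from a sink contributes $(1-p)^j/n$ to that sink. The matchings are bijections, so the layer vertices and the sinks contribute equally to all sinks. Call their total contribution $a$. The leaves of gadget $i$ contribute only to $z_i$. Call the total contribution of the leaves $a'$.

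Maximality of $w$, together with $w\ge2g$ and $kg\le m$, gives $m(2\ell+1)w\ge n/4$. Hence $a,a'\ge\sigma/4$. Averaging over the sinks gives $\mu_k(\pi)\ge(a+a')\rho\ge\mu$.

Any other vertex is reachable from at most $n/m$ vertices. Its PageRank is therefore at most $1/m\le\beta^2/(kg)\le a/(kg)$. ∎

## References

[1] I. Mitliagkas, M. Borokhovich, A. G. Dimakis, C. Caramanis. FrogWild! – Fast PageRank approximations on graph engines. *PVLDB* 8(8), 2015.

[2] J. Gonzalez, Y. Low, H. Gu, D. Bickson, C. Guestrin. PowerGraph: Distributed graph-parallel computation on natural graphs. *OSDI*, 2012.

[3] K. Avrachenkov, N. Litvak, D. Nemirovsky, N. Osipova. Monte Carlo methods in PageRank computation: When one iteration is sufficient. *SIAM J. Numer. Anal.*, 2007.

[4] A. Das Sarma, A. R. Molla, G. Pandurangan, E. Upfal. Fast distributed PageRank computation. arXiv:1208.3071.

[5] G. Pandurangan, P. Robinson, M. Scquizzato. On the distributed complexity of large-scale graph computations. arXiv:1602.08481.

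[6] C. Borgs, M. Brautbar, J. Chayes, S.-H. Teng. Multi-scale matrix sampling and sublinear-time PageRank computation. arXiv:1202.2771.

[7] J. Kallaugher, M. Kapralov, E. Price. Simulating random walks in random streams. arXiv:2112.07532.

[8] A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. *Theory of Computing*, 2016.

[9] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[10] O. Fischer, R. Oshman, A. Rosén, T. Roth. Pointer chasing with unlimited interaction. arXiv:2508.19158.

[11] P. Sawettamalya, H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396.

[12] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.

[13] J. Liu, P. Cuff, S. Verdú. Secret key generation with limited interaction. *IEEE Trans. Inf. Theory*, 2017.

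[14] E. Carlen, E. H. Lieb, M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13, 2006.

# Appendix

## A. Hidden Edge Model

Alice simulates machines $1,\dots,\lfloor M/2\rfloor$, and Bob simulates the rest. An edge is Alice's with probability $q\in[1/3,1/2]$. In this section, fix $S$ and one gadget. Let $Z$ be the event that the path from its root ends in $S$.

*Stage* $j\in[\ell]$ consists of the $w$ two-edge paths from $L_{2j-2}$ to $L_{2j}$.

**Definition 8 (Hidden Edges).** A two-edge path in a stage, and each of its edges, is *hidden* if its first edge is Alice's and its second is Bob's. The public record $R$ lists all the other two-edge paths. It also lists, for each layer vertex, the machines holding its incoming and outgoing matching edges. A *block* is the set of hidden edges of one stage on one machine. Let $X$ be Alice's blocks and $Y$ be Bob's.

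The record $R$ determines the set of tails and the set of heads of each block. Every choice of bijections between these sets is consistent with $R$, and all choices are equally likely under $P_0$. Therefore, under $P_0(\cdot\mid R)$, **the blocks are independent uniform bijections**. In particular, $X$ and $Y$ are conditionally independent.

The ingress tables are determined by the records and the placement of the fixed edges. Given these, Alice's blocks determine all her edges, and likewise for Bob.

Let $h(v)$ be the probability under $P_0(\cdot\mid R)$ that the path from $v$ ends in $S$. Call $R$ *regular* if every block has at least $b$ edges and
$$|h(v)-\rho|\le\xi\rho/4$$
for every tail $v$ of a hidden edge. Let $J$ be the number of hidden edges on the root's path. Call the path *short* if $J\le\ell/5$.

**Lemma 9 (Typical Cuts).** *Under $P_S$, the record is irregular with probability at most $\delta$, and the path is short with probability at most $\delta\xi/32$.*

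*Proof.* First work under $P_0$. The size of a block is binomial with mean at least $w/(3M)=2b$. By Chebyshev's inequality, it is below $b$ with probability at most $2/b$.

Consider one of Bob's blocks in stage $j$. The values of $h$ on $L_{2j}$ depend only on later stages. They lie in $[0,1]$ and sum to $\rho w$, since the matchings are bijections. Independently of the later stages, each vertex of $L_{2j}$ is a head of the block independently with probability $q/M$. So the sum of $h(v)-\rho$ over the heads has mean zero and variance at most $\rho w/M$. Its absolute value exceeds $\xi\rho b/4$ with probability at most $96/(\xi^2\rho b)$.

Suppose none of these events occurs. The value of $h$ at a tail is its average over the heads of that tail's block. This gives the required bound at Bob's tails. It then holds at Alice's tails, because her heads are his tails. There are $\ell M$ blocks, and $P_S$ has density at most 2 on this gadget. By (2), the failure probability is at most $196\ell M/(\xi^2\rho b)\le\delta$.

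For every graph, $J/2$ is binomial with $\ell$ trials and success probability $q(1-q)\ge2/9$. Hoeffding's inequality bounds the probability of a short path by $e^{-\ell/34}\le\delta\xi/32$. ∎

## B. Theorem Proofs

### B.1 Proof of Theorem 1

We begin with a sampling estimate, which both directions use, and deduce the upper bound. We then analyze one gadget, extend the analysis to all gadgets, and finish with Fano's inequality.

**Lemma 10 (Sampling Loss).** *Let $\hat\zeta$ be the empirical distribution of $r$ independent samples whose average law is $\zeta$. Let $S$ attain $\mu_k(\zeta)\ge\alpha>0$. If $0<\gamma\le1$ and $r\ge k\ln(20/\alpha)/(\gamma^2\alpha)$, then with probability at least $0.9$,*
$$\hat\zeta(S)\ge(1-3\gamma)\mu_k(\zeta),\qquad\hat\zeta(T)\le\zeta(T)+3\gamma\mu_k(\zeta)\ \text{ for all }|T|=k.$$

*Proof.* For $x\ge2$ and all real $y$,
$$(y-x)_+\le e^{-x}(e^y-1-y).$$
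Indeed, the right side is nonnegative, and for $y=x+u$ with $u\ge0$ it is at least $e^u-0.41-0.14u\ge u$.

Put $\Delta_v=\gamma r(\hat\zeta(v)-\zeta(v))$ and $x_v=\gamma^2r(\zeta(v)+\alpha/k)\ge2$. Each count is a sum of independent Bernoulli variables, so $\mathbb E\Delta_v=0$ and $\mathbb Ee^{\Delta_v}\le e^{\gamma^2r\zeta(v)}$. Hence
$$\mathbb E(\Delta_v-x_v)_+\le e^{-x_v}\big(e^{\gamma^2r\zeta(v)}-1\big)\le\gamma^2r\zeta(v)e^{-\gamma^2r\alpha/k}\le\gamma^2r\zeta(v)\alpha/20.$$
By Markov's inequality, $\sum_v(\Delta_v-x_v)_+\le\gamma^2r\alpha$ with probability at least $0.95$. In that case every $k$-set $T$ has $\hat\zeta(T)-\zeta(T)\le\gamma\zeta(T)+2\gamma\alpha\le3\gamma\mu_k(\zeta)$.

By Chebyshev's inequality, the bound for $S$ fails with probability at most $1/(9\gamma^2r\alpha)<0.05$. ∎

#### The upper bound

Routed frogs give $F$ independent samples from $\pi$. Lemma 10 with $\alpha=\mu$ and $\gamma=\epsilon/6$ shows that the algorithm is accurate. Also $F=\Theta(N)$ and $F\le n$.

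A message is a multiset of $r\le n$ items, each a vertex with a one-bit flag. There are at most $(3en/r)^r$ such multisets. Let $F_j$ frogs be alive at the start of round $j\ge0$. Each of the round's two supersteps has at most $M^2$ messages. By concavity, the round costs $O(F_j\ln(9nM^3/F_j))$ bits, including headers.

Since $\mathbb EF_j=F(1-p)^j$, Jensen's inequality bounds the expected traffic by
$$O\Big(\sum_{j\ge0}F(1-p)^j\Big[\ln\frac{9nM^3}F+j\ln\frac1{1-p}\Big]\Big)=O\Big(\frac Np\ln\frac nN\Big).$$
The last step uses $M\le n/N$.

#### One gadget

We use the variational inequality $\mathbb E_\nu f\le D(\nu\|P)+\ln\mathbb E_Pe^f$, and the following theorem of Carlen, Lieb and Loss [14]. If $\Phi$ is a uniform permutation of $[r]$ and $f_1,\dots,f_r\ge0$, then
$$\mathbb E\prod_jf_j(\Phi(j))\le\prod_j\big(\mathbb Ef_j(\Phi(j))^2\big)^{1/2}.$$
Given any law $\nu$ on permutations, let $f_j^2$ be the density of $\Phi(j)$ under $\nu$ with respect to the uniform law. The variational inequality applied to $\sum_j\ln f_j(\Phi(j))$ gives
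$$\sum_jD(\nu_{\Phi(j)}\|\mathrm{unif})\le2D(\nu\|\mathrm{unif}).\tag{3}$$

**Lemma 11 (Rare Destinations).** *Fix a regular $R$. Let $\nu=\nu_X\times\nu_Y$ be a product law with $D(\nu\|P_0(\cdot\mid R))\le K$ and $\nu(\mathrm{short})\le\xi/8$. Then*
$$(1-\xi)\rho\le\nu(Z)\le\xi.$$

*Proof.* Let $e_1,\dots,e_J$ be the hidden edges on the root's path, with tails $v_1,\dots,v_J$. Let $v_{J+1}$ be the final sink, so that $h(v_{J+1})=\mathbf 1_Z$. The edges alternate between Alice and Bob, and $J\le2\ell$ is even.

Let $\mathcal H_s$ record the heads of the first $\min(s,J)$ of these edges. The history $\mathcal H_{s-1}$ determines whether $s\le J$, and if so determines $v_s$. Conditioning on a history keeps $\nu$ a product law. Under $P_0(\cdot\mid R)$, it leaves the blocks from $v_s$ onward independent and uniform.

For $s\le J$, let $d_s$ be the relative entropy of the head of $e_s$ under $\nu(\cdot\mid\mathcal H_{s-1})$, with respect to the uniform law on the heads of its block. Put $d_s=0$ for $s>J$. Also put
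$$K_s=D\big(\nu(\cdot\mid\mathcal H_{s-1})\,\big\|\,P_0(\cdot\mid R,\mathcal H_{s-1})\big).$$
Both are functions of $\mathcal H_{s-1}$. With expectations taken under $\nu$, the chain rule gives
$$\sum_s\mathbb Ed_s\le K,\qquad\mathbb EK_s\le K.$$
Call a step $s\le J$ *good* if $d_s\le\theta^2$, and *bad* otherwise.

*Reaching a bad step is expensive.* Fix $\mathcal H_{s-1}$ with $s\le J$. Consider the later hidden edges of the player who does not own $e_s$. For each of their tails $v$, let $\chi(v)$ be the relative entropy of its head from uniform, under $\nu(\cdot\mid\mathcal H_{s-1})$. Relative entropy with respect to a product law is superadditive over the blocks, so (3) gives $\sum_v\chi(v)\le2K_s$.

Exposing $e_s$ does not change the law of the other player's input. Thus $d_{s+1}=\chi(v_{s+1})$ whenever $s<J$. Distinct heads of $e_s$ cannot lead to the same next tail, because all intervening edges belong to matchings. So at most $2K_s/\theta^2$ of the at least $b$ possible heads make step $s+1$ bad. Apply the variational inequality to $\lambda$ times the indicator of these heads:
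$$\lambda\,\nu(s+1\text{ is bad}\mid\mathcal H_{s-1})\le d_s+\frac{2e^\lambda K_s}{\theta^2b}.\tag{4}$$
By (2), the last term has expectation at most $\theta$.

*A good step is likely to occur.* By (4), the expected number of bad steps after step 1 is at most $(K+2\ell\theta)/\lambda\le2K/\lambda$. A path that is not short and has no good step has $J-1>\ell/10$ of them. Let $\tau$ be the first good step, or $\infty$ if there is none. Then
$$\nu(\tau=\infty)\le\frac\xi8+\frac{20K}{\lambda\ell}=\frac\xi4.\tag{5}$$

*After a good step, the error is small even compared with $\rho$.* On $\{\tau<\infty\}$, let $\tau'$ be the first bad step after $\tau$, or $J+1$ if there is none. By (4) and $\lambda\ge1$,
$$\nu(\tau<\infty,\ \tau'\le J)\le\sum_s\nu(s\text{ good},\ s+1\text{ bad})\le2\ell(\theta^2+\theta)\le4\ell\theta.$$

If the head of $e_s$ were uniform, the conditional mean of $h(v_{s+1})$ would be $h(v_s)$. At a good step, Pinsker's inequality shows that the true conditional mean differs from this by at most $\theta$. The event $\{\tau\le s<\tau'\}$ is determined by $\mathcal H_{s-1}$. Summing over $s$ gives
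$$\big|\mathbb E[h(v_{\tau'})-h(v_\tau);\ \tau<\infty]\big|\le2\ell\theta.$$
Since $h(v_{\tau'})=\mathbf 1_Z$ when $\tau'=J+1$,
$$\big|\nu(Z,\ \tau<\infty)-\mathbb E[h(v_\tau);\ \tau<\infty]\big|\le6\ell\theta=\xi\rho/4.$$
Regularity and (5) now give
$$(1-\xi/4)^2\rho-\xi\rho/4\le\nu(Z)\le\xi/4+2\rho.$$
Together with (1), this proves the lemma. ∎

Next we show that planting leaves dependence between the players' inputs. Let $\psi(x)=x\ln x-x+1$. This function is nonnegative, and increasing for $x\ge1$. Also
$$\frac{\psi(1+x)}{x^2}=\int_0^1\frac{1-u}{1+ux}\,du$$
is decreasing in $x>0$. Put $\kappa=\rho\,\psi(1+\beta)\le\rho\beta^2/2$. For one gadget, the inequality $\ln(1+x)\ge x/(1+x)$ gives
$$D(P_S\|P_0)=\frac{\rho(1+\beta)\ln(1+\beta)}{1+\beta\rho}-\ln(1+\beta\rho)\le\kappa.\tag{6}$$

**Lemma 12 (Residual Dependence).** *Fix a regular $R$. Let $\tilde\nu\propto(1+\beta\mathbf 1_Z)\nu$, where $\nu$ is a product law. Suppose $D(\tilde\nu\|P_0(\cdot\mid R))\le K/8$ and $\tilde\nu(\mathrm{short})\le\xi/32$. Then*
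$$I_{\tilde\nu}(X;Y)\ge(1-13\delta)\kappa.$$

*Proof.* Write $P=P_0(\cdot\mid R)$. Any law with $\nu'\le4\tilde\nu$ pointwise has $\nu'(\mathrm{short})\le\xi/8$ and
$$D(\nu'\|P)\le\ln4+4\,\mathbb E_{\tilde\nu}\big(\ln(\tilde\nu/P)\big)_+\le\ln4+4(K/8+1)\le K.$$
Here we used that the negative part of $\ln(\tilde\nu/P)$ has $\tilde\nu$-mean at most 1. So Lemma 11 applies to every product law $\nu'\le4\tilde\nu$.

Let $c=1+\beta\nu(Z)$ be the normalizing constant. Since $\nu\le2\tilde\nu$, Lemma 11 gives $\nu(Z)\le\delta^2$. By Markov's inequality, each of the sets
$$A=\{x:\nu(Z\mid x)\le\delta\},\qquad B=\{y:\nu(Z\mid y)\le\delta\}$$
has $\nu$-probability at least $1-\delta$. The law $\nu(\cdot\mid A\times B)$ is again a product and is at most $4\tilde\nu$. A second application of Lemma 11 gives
$$\nu(Z\cap(A\times B))\ge(1-\delta)^2(1-\xi)\rho\ge(1-3\delta)\rho.$$

The product of the marginals of $\tilde\nu$ is
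$$Q(x,y)=\nu(x,y)\,\frac{(1+\beta\nu(Z\mid x))(1+\beta\nu(Z\mid y))}{c^2}.$$
On $Z\cap(A\times B)$ we therefore have
$$Q\ge(1-2\delta)\nu,\qquad\frac{\tilde\nu}Q\ge\frac{1+\beta}{(1+\beta\delta)^2}\ge1+(1-4\delta)\beta.$$
All terms in $I_{\tilde\nu}(X;Y)=\sum Q\,\psi(\tilde\nu/Q)$ are nonnegative. Keeping only those in $Z\cap(A\times B)$ gives
$$I_{\tilde\nu}(X;Y)\ge(1-2\delta)(1-3\delta)(1-4\delta)^2\rho\,\psi(1+\beta)\ge(1-13\delta)\kappa.\qquad∎$$

#### All gadgets

Let $\mathbf X=(X_1,\dots,X_m)$ and $\mathbf Y=(Y_1,\dots,Y_m)$. Let $W$ consist of all records $R_i$, the placement of the fixed edges, and all coins. Let $\Pi$ be the transcript of any protocol between Alice and Bob. Given $W$, the set of inputs producing any one transcript is a rectangle, that is, a product of a set of values of $\mathbf X$ and a set of values of $\mathbf Y$.

**Lemma 13 (Leakage).** *Fix $S$. If $H(\Pi)\le\delta Km/32$ under $P_S$, then*
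$$D\big(P_S^{W,\Pi}\,\big\|\,P_0^{W,\Pi}\big)\le8\delta m\rho\beta^2.$$

*Proof.* All information quantities are under $P_S$. Under $P_0$, the inputs $\mathbf X$ and $\mathbf Y$ are independent given $(W,\Pi)$. The relative entropy of a joint law from any product law is at least its mutual information. Hence (6) and the chain rule give
$$D\big(P_S^{W,\Pi}\,\big\|\,P_0^{W,\Pi}\big)\le m\kappa-I(\mathbf X;\mathbf Y\mid W,\Pi).\tag{7}$$
Put $U_i=(W,\Pi,X_{<i},Y_{>i})$. By the chain rule again,
$$I(\mathbf X;\mathbf Y\mid W,\Pi)=\sum_iI(X_i;\mathbf Y\mid W,\Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid U_i).\tag{8}$$

Let $\tilde\nu_i$ be the law of $(X_i,Y_i)$ given $U_i$. Given $(W,X_{<i},Y_{>i})$, the three variables $(X_i,Y_i)$, $X_{>i}$ and $Y_{<i}$ are independent. By the rectangle property, conditioning further on $\Pi$ multiplies the law of $(X_i,Y_i)$ by a factor $f_1(x)f_2(y)$. So $\tilde\nu_i$ is proportional to $1+\beta\mathbf 1[z_i\in S]$ times a product law, as Lemma 12 requires.

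We next bound its relative entropy. Independence of the gadgets gives
$$I(X_i;U_i\mid Y_i,R_i)=I(X_i;\Pi\mid W,X_{<i},Y_{\ge i})\le I(X_i;\Pi\mid W,X_{<i},\mathbf Y).$$
These terms sum to at most $H(\Pi)$. Symmetrically, so do the terms $I(Y_i;U_i\mid X_i,R_i)$. Furthermore,
$$I(X_i,Y_i;U_i\mid R_i)\le I(X_i;U_i\mid Y_i,R_i)+I(Y_i;U_i\mid X_i,R_i)+I(X_i;Y_i\mid R_i),$$
and the last term is at most $\kappa$ by (6). Also by (6),
$$\mathbb E\,D(\tilde\nu_i\|P_0(\cdot\mid R_i))\le I(X_i,Y_i;U_i\mid R_i)+\kappa.$$
Combining these bounds and using (1),
$$\frac1m\sum_i\mathbb E\,D(\tilde\nu_i\|P_0(\cdot\mid R_i))\le\frac{2H(\Pi)}m+2\kappa\le\frac{\delta K}8.$$

Now choose $i$ uniformly and draw $U_i$. Each of the following events has probability at most $\delta$:

- $R_i$ is irregular, by Lemma 9;
- $\tilde\nu_i(\mathrm{short})>\xi/32$, by Lemma 9 and Markov's inequality;
- $D(\tilde\nu_i\|P_0(\cdot\mid R_i))>K/8$, by Markov's inequality.

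Outside these events, Lemma 12 applies. So the right side of (8) is at least $(1-16\delta)m\kappa$. Then (7) is at most $16\delta m\kappa\le8\delta m\rho\beta^2$. ∎

#### The lower bound

Take an accurate algorithm of finite cost $C$. By Lemma 7, every graph of Section 3 satisfies $\mu_k(\pi)\ge\mu$. By the same lemma, we may assume that the output $T$ consists of sinks, since replacing other vertices by unused sinks loses no mass.

Let $\Pi$ consist of the messages between Alice's machines and Bob's, the superstep boundaries, and $T$. The output takes $kg\le m$ bits. So, for every $S$, the transcript has a prefix-free encoding of expected length $O(C+m)$, and
$$H(\Pi)=O(C+m).\tag{9}$$

*The output finds most of $S$.* Under $P_S$, the sinks $z_i$ are independent with average law
$$\zeta(v)=\frac{\rho\,(1+\beta\mathbf 1[v\in S])}{k(1+\beta\rho)}.$$
We have $\mu_k(\zeta)=\zeta(S)\in[\rho,2\rho]$. Every set $T'$ of $k$ sinks with $|T'\cap S|\le k/2$ has $\zeta(S)-\zeta(T')\ge\beta\rho/4$.

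Apply Lemma 10 with $r=m$, $\alpha=\rho$ and $\gamma=\beta/96$. With probability at least $0.9$, we get $\mu_k(\hat\zeta)\le3\rho$, and $\hat\zeta(S)-\hat\zeta(T')\ge\beta\rho/8$ for all such $T'$. Lemma 7 then gives $\mu_k(\pi)\le3\rho$ and
$$\pi(S)-\pi(T')\ge\frac{\sigma\beta\rho}{32}>3\epsilon\rho\ge\epsilon\mu_k(\pi).$$
So no such $T'$ is a correct output. Hence $|T\cap S|>k/2$ with probability at least $2/3-0.1>1/2$.

*This requires information.* Choose the planted set $S$ uniformly. For a fixed $T$, a union bound over its subsets gives $\Pr(|T\cap S|>k/2)\le2^k\rho^{k/2}$. Data processing applied to this event, as in Fano's inequality, yields
$$I(S;W,\Pi)\ge\frac12\ln\frac1{2^k\rho^{k/2}}-\ln2\ge\frac k8\ln\frac1\rho.\tag{10}$$

*Cheap protocols do not supply it.* Suppose $H(\Pi)\le\delta Km/32$ under every $P_S$. By the choice of $m$, we have $m\rho\beta^2\le2\cdot10^4k\ln(1/\rho)$. Lemma 13 then gives
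$$I(S;W,\Pi)\le\mathbb E_S\,D\big(P_S^{W,\Pi}\,\big\|\,P_0^{W,\Pi}\big)\le8\delta m\rho\beta^2\le0.016\,k\ln\frac1\rho,$$
which contradicts (10).

Therefore $H(\Pi)>\delta Km/32$ for some $S$. Taking $c_0$ small makes $K$ larger than any given constant, so the term $O(m)$ in (9) is absorbed. We conclude that
$$C=\Omega(Km)=\Omega(m\ell\lambda)=\Omega\!\left(\frac Np\ln\frac nN\right).$$
This completes the proof of Theorem 1. ∎

### B.2 Proof of Theorem 2

Let $\omega$ be the walk of a frog, and let $E(\omega)$ be its set of distinct edges. Define $V(\omega)=M^{|E(\omega)|}$ if all these edges are on machine 1, and $V(\omega)=0$ otherwise. From its edges and the out-degrees, machine 1 can compute
$$\tilde\pi(v)=\mathbb E_\omega\big[V(\omega);\ \omega\text{ has at most }t\text{ steps and ends at }v\big].$$
It outputs the top $k$ vertices of $\tilde\pi$.

Over the cut, $\mathbb EV(\omega)=1$. So $\bar\pi=\mathbb E\tilde\pi$ satisfies $\bar\pi\le\pi$ and $\|\pi-\bar\pi\|_1=(1-p)^{t+1}\le\epsilon\mu/2$.

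For two walks of at most $t$ steps, the covariance of their weights is $M^{|E(\omega)\cap E(\omega')|}-1$. This is zero if they share no edge, and is at most $M^t$ otherwise. A frog traverses an edge $e$ with tail $u$ an expected
$$f(e)=\frac{(1-p)\pi(u)}{p\,d(u)}\le\frac\phi p$$
times, and $\sum_ef(e)\le1/p$. Two independent frogs therefore share an edge with probability at most $\sum_ef(e)^2\le\phi/p^2$. It follows that
$$\mathbb E\|\tilde\pi-\bar\pi\|_2^2\le\frac{M^t\phi}{p^2}\le\frac{\epsilon^2\mu^2}{80k}.$$

By Markov's inequality, $\sqrt{2k}\,\|\tilde\pi-\bar\pi\|_2\le\epsilon\mu/2$ with probability at least $0.9$. Let $S$ be a true top-$k$ set and $T$ the output. Since $\tilde\pi(T)\ge\tilde\pi(S)$,
$$\pi(S)-\pi(T)\le\frac{\epsilon\mu}2+\bar\pi(S)-\bar\pi(T)\le\frac{\epsilon\mu}2+\sqrt{2k}\,\|\tilde\pi-\bar\pi\|_2\le\epsilon\mu_k(\pi).$$

Finally, suppose that in-degrees equal out-degrees. Then one step of the walk leaves the vector $(d(u)/n)_u$ unchanged. This vector dominates the uniform starting distribution, so it dominates the distribution after any number of steps. Hence $\pi(u)\le d(u)/n$, that is, $\phi\le1/n$. ∎
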